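# Variance estimability near a Poisson or stratified design forces asymptotic normality of stable survey estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from imputed survey data usually rests on two separate results, a central limit theorem and a consistent variance estimator. We give general conditions under which the second implies the first. The setting is Poisson sampling from a population of independent units, with inclusion probabilities bounded away from zero and one. The estimator is any function of the sample that has a finite fourth moment and is stable under redrawing a small fraction of the sample. Suppose that its design variance can be estimated consistently in mean square, by any method. Suppose that this remains true when the sampling fractions in two random panels are slightly altered, with the estimator and the law of the sample held fixed. Then the estimator is asymptotically normal, and any fixed number of such estimators are jointly so. No linearization or Lindeberg condition is assumed. When standardized fourth powers are uniformly integrable, we characterize these estimators and extend the normality results to stratified simple random sampling. For nearest neighbor ratio imputation under Poisson sampling, we give an exactly unbiased estimator of the design variance. It is consistent under positivity, boundedness and nondegeneracy conditions, without a ratio model.

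*Keywords:* Design variance, Hot deck imputation, Non-negligible sampling fraction, Raikov's theorem.

## 1 Introduction

Business surveys publish totals and their breakdowns into detail items, each with a standard error. Users turn these standard errors into normal confidence intervals. After imputation, however, a published estimate is a complicated and often discontinuous function of the sample, and neither step is easy to justify.

Gao, Thompson, Yang and Kim (2022) address this problem for nearest neighbor ratio imputation (NNRI), with emphasis on non-negligible sampling fractions. They derive a normal limit by linearization and then construct six variance estimators from working models. In their application to the Service Annual Survey, these estimators can differ by orders of magnitude, especially for rarely reported items. In their simulation, most of them deteriorate in the most skewed population.

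This division into two tasks is customary. Chen and Shao (2001) and Kim, Fuller and Bell (2011) treat variance estimation under nearest neighbor imputation, while Shao and Wang (2008) establish normality by a further argument. For machine learning imputation, Dagdoug and Haziza (2026) prove consistency of a variance estimator and impose a design central limit theorem as an additional condition. Two questions lie behind this literature. Which estimators admit a consistent variance estimator at all? When one exists, does it justify the normal interval?

We answer both questions for stable estimators under Poisson sampling, when variance estimation is required to succeed for sampling fractions near the nominal ones. Mean square estimability implies asymptotic normality about the design expectation (Theorem 1). Under a fourth moment condition, it is equivalent to normality with a nonrandom variance under every Poisson design (Theorem 2). Estimability for each detail item separately implies joint normality of all of them (Theorem 3). Consequently, if a stable estimator is not asymptotically normal, no choice of working model can give a variance estimator that is mean square consistent throughout such a neighborhood.

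For sums of independent variables, the prototype is Raikov's theorem: normality is equivalent to concentration of the sum of squares (Gnedenko and Kolmogorov, 1954). Mammen (1992) proves a related equivalence for the bootstrap of linear statistics. For multiple integrals of one fixed order, Nualart and Ortiz-Latorre (2008) show that normality is equivalent to concentration of the squared gradient. Peccati and Tudor (2005) show that marginal normality of such integrals implies joint normality. Döbler and Peccati (2018) treat fixed order on the Poisson space. For general statistics, Chatterjee (2008) deduces normality from the concentration of a specially constructed variable together with a Lyapunov condition.

Our hypothesis concerns an arbitrary variance estimator, and the Lyapunov condition is part of the conclusion. The main difficulty is that a general estimator has interactions of all orders. Their contributions to the design variance can cancel, and there is no highest order at which to begin an induction. We rule out cancellation with the Riccati equation for the Hessian of a function whose gradient has constant length, a standard device in Riemannian geometry. Some restriction on the design is to be expected, since low-order inclusion probabilities do not determine normality (Chen, 2026).

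Section 2 gives the setup and Section 3 the main results. Section 4 treats NNRI, and Section 5 discusses what remains open. Proofs are in the Supporting Information.

## 2 Basic Setup

### 2.1 Notation and assumptions

A unit is described by a record $z$ in a standard Borel space. The record holds its stratum, weight, auxiliary variables, outcomes, response indicator, and any random numbers used in imputation. Placing the response indicator in the record follows the reverse framework of Shao and Steel (1999). Each record also carries a *panel label* $g\in\{0,1\}$, which the estimator ignores.

Let $\mu$ be a finite measure on records under which $g$ is a fair coin independent of the rest. A *design* is a measurable function $\pi(z)\le 1$ with positive infimum. Under $\pi$, the population $\mathcal F$ is a Poisson process with intensity $\mu/\pi$, that is, a Poisson number of i.i.d. records. Units enter the sample $\mathcal S$ independently with probabilities $\pi(z)$.

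The sample is then a Poisson process with intensity $\mu$ under every design. Changing $\pi$ changes the population sizes and sampling fractions, but not the law of the sample.

Let $\hat\theta=\hat\theta(\mathcal S)$ be any estimator with a finite fourth moment and variance $\sigma^2>0$. A subscript $p$ denotes conditioning on $\mathcal F$. Put
$$
F=(\hat\theta-E\hat\theta)/\sigma,\qquad V_\pi=\operatorname{var}_p(\hat\theta),\qquad v_\pi=EV_\pi .
$$
The record space, $\mu$, $\pi$ and $\hat\theta$ may all change arbitrarily with an index $n\to\infty$.

**Assumption 1 (Non-negligible sampling fractions).** The nominal design $\pi_0$ ignores the panel label and satisfies $a\le\pi_0\le b$ for constants $0<a\le b<1$.

Assumption 1 permits unequal and informative inclusion probabilities. A certainty stratum can be accommodated by conditioning on its records, which then become part of the definition of $\hat\theta$.

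**Assumption 2 (Stability).** Form $\mathcal S^\varepsilon$ by deleting each record of $\mathcal S$ independently with probability $\varepsilon$ and adding an independent Poisson process with intensity $\varepsilon\mu$. Then
$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}E\{F(\mathcal S)-F(\mathcal S^\varepsilon)\}^2=0 .
$$

Assumption 2 is the noise stability of Benjamini, Kalai and Schramm (1999). It requires no continuity in the data. Write $D_zX=X(\mathcal S\cup\{z\})-X(\mathcal S)$. The assumption holds whenever
$$
\int E(D_z\hat\theta)^2\,\mu(dz)=O(\sigma^2),\tag{1}
$$
that is, whenever the expected delete-one jackknife sum of squares exceeds the variance by at most a bounded factor.

### 2.2 Estimability of the design variance

We call the variance *estimable under $\pi$* if some function $\hat V$ of the sample satisfies
$$
E(\hat V-V_\pi)^2=o(\sigma^4).
$$
We call it *estimable near $\pi_0$* if, for some $\eta>0$, it is estimable under $\pi(z)=t_g\,\pi_0(z)$ for each fixed $(t_0,t_1)\in(1-\eta,1+\eta)^2$.

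Variance formulas take the sampling fractions as inputs through their finite population corrections. The definition asks that consistency survive small changes in these inputs. No rate or uniformity is required. The estimator $\hat V$ may use $t_0$, $t_1$ and even the true $\mu$.

**Lemma 1.** *Suppose that $\pi\le b<1$. Then $v_\pi\ge(1-b)\sigma^2$, and every $\hat V$ satisfies*
$$
E(\hat V-V_\pi)^2\ge(1-b)\operatorname{var}(V_\pi).
$$
*If $F^4$ is uniformly integrable and $(\hat V-V_\pi)/\sigma^2\to0$ in probability, then the variance is estimable under $\pi$.*

Estimability is therefore equivalent to $\operatorname{var}(V_\pi)=o(\sigma^4)$.

**Example 1.** Consider the NNRI total of a rarely reported item, with zero imputed when there is no donor. Suppose that the expected number of responding population units with a nonzero value stays bounded. With probability bounded away from zero there is no such unit, and then $V_\pi=0$. By Lemma 1, the variance is not estimable when $\pi\le b$, even if the superpopulation model is known.

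## 3 Variance Estimation and Asymptotic Normality

### 3.1 A single estimator

**Theorem 1.** *Under Assumptions 1 and 2, suppose that the variance is estimable near $\pi_0$. Then $F\to\mathcal N(0,1)$ in distribution. Moreover, for every sequence of designs with $\liminf v_\pi/\sigma^2>0$, we have $V_\pi/v_\pi\to1$ and*
$$
\sup_x\left|P_p\left(\hat\theta-E_p\hat\theta\le xV_\pi^{1/2}\right)-\Phi(x)\right|\to0,
$$
*both in probability.*

By Lemma 1, the conclusion covers $\pi_0$ itself. The usual normal interval, computed with any ratio consistent variance estimator, therefore has asymptotically correct design coverage for $E_p\hat\theta$.

To describe the estimators concerned, write $D_y=D_{y_1}\cdots D_{y_k}$ for $y=(y_1,\dots,y_k)$. The interaction of order $k$ is $\varphi_k(y)=E(D_yF)$. For a symmetric kernel $f$ of order $k$, define
$$
\alpha_j(f)=\sup\left\{|\langle f,h\otimes h'\rangle|:\ \|h\|_{L^2(\mu^j)}\le1,\ \|h'\|_{L^2(\mu^{k-j})}\le1\right\},
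$$
$$
\beta_l(f)=\int\left\{\int f(y,w)^2\,\mu^{k-l}(dw)\right\}^2\mu^l(dy).
$$
Thus $\alpha_j$ measures the largest part of $f$ that factors into a product. The quantity $\beta_l$ measures the influence of exceptional groups of $l$ units.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $F^4$ is uniformly integrable. The following are equivalent.*

*(a) The variance is estimable near $\pi_0$.*

*(b) For every fixed $k\ge1$,*
$$
\alpha_j(\varphi_k)\to0\quad(1\le j<k),\qquad \beta_l(\varphi_k)\to0\quad(1\le l\le k).\tag{2}
$$

*(c) For every sequence of designs and every real $u$,*
$$
E_p\exp\{iu(F-E_pF)\}-\exp\{-u^2v_\pi/(2\sigma^2)\}\to0\quad\text{in probability}.
$$

*(d) The variance is estimable under every sequence of designs.*

The next example shows that stability cannot be omitted from Theorem 1. It also shows that an unconditional normal limit cannot replace (c).

**Example 2.** Let each record carry two independent random signs. Let $\mu$ have total mass $n$, and let $\pi_0=\rho$ be constant.

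(i) Let $\hat\theta$ be the product of the first signs over the sample. Then $V_\pi\to1$ for all designs near $\pi_0$, but $\hat\theta$ takes only two values.

(ii) Let $Z_1,Z_2$ be the standardized sample sums of the two signs, and put $\hat\theta=\operatorname{sign}(Z_1)Z_2$. This estimator is stable and asymptotically $\mathcal N(0,1)$. With $m_j=E_pZ_j$,
$$
V_{\pi_0}=1-\rho+m_2^2\left[1-\left\{2\Phi\left(m_1/\sqrt{1-\rho}\right)-1\right\}^2\right]+o_p(1).
$$
The limit is nondegenerate, so the variance is not estimable.

### 3.2 Several detail items

Variance estimators are usually validated one item at a time. The next theorem shows that this controls the joint distribution.

**Theorem 3.** *Let $T$ be fixed, and let each of $\hat\theta_1,\dots,\hat\theta_T$ satisfy the hypotheses of Theorem 1. Let $\mathbf F$ be the vector of standardized estimators. Take any sequence of designs, and any subsequence along which $\operatorname{cov}(\mathbf F-E_p\mathbf F)\to\Sigma$ and $\operatorname{cov}(E_p\mathbf F)\to\Lambda$. Then:*

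*(i) the conditional law of $\mathbf F-E_p\mathbf F$ given $\mathcal F$ converges weakly in probability to $\mathcal N(0,\Sigma)$;*

*(ii) $E_p\mathbf F\to\mathcal N(0,\Lambda)$ in distribution, asymptotically independently of $\mathbf F-E_p\mathbf F$;*

*(iii) $\operatorname{cov}_p(\mathbf F)\to\Sigma$ in $L^1$.*

The estimators may come from different imputation methods. One of them may be the complete-data Horvitz–Thompson estimator, provided that it satisfies the Lyapunov condition $\beta_1(\varphi_1)\to0$. Its design expectation is the population total $Y$. The two terms of the reverse decomposition
$$
\hat\theta-Y=(\hat\theta-E_p\hat\theta)+(E_p\hat\theta-Y)\tag{3}
$$
are then, after centering, asymptotically independent and normal, possibly with degenerate limits.

### 3.3 Stratified simple random sampling

Consider a fixed number of strata, sampled by simple random sampling without replacement (SRS-WOR). Records are independent, with law $P_h$ in stratum $h$. The sample sizes satisfy $n_h\to\infty$ and $a\le n_h/N_h\le b$. The estimator is symmetric within strata. In Assumption 2, each sampled record is now redrawn from its stratum law with probability $\varepsilon$.

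In the perturbed design indexed by $(t_0,t_1)$, stratum $h$ consists of two panels with the same law $P_h$. Panel $g$ contains $\lceil N_h/(2t_g)\rceil$ units and supplies half of the $n_h$ sampled units, up to rounding.

**Theorem 4.** *In this setting, suppose that Assumption 2 holds and that $F^4$ is uniformly integrable. Suppose that, for each $(t_0,t_1)$ near $(1,1)$, some function of the sample differs from the design variance by $o_p(\sigma^2)$. Then the conclusions of Theorem 1 hold for stratified SRS-WOR with sample sizes $n_h$ and any population sizes. For a fixed number of such estimators, so do the conclusions of Theorem 3.*

## 4 Application (Nearest Neighbor Ratio Imputation)

We return to Poisson sampling, with expected sample size $n$. Each record contains one of countably many imputation classes, a matching vector $\mathbf x\in\mathbb R^d$, and a response indicator $\delta$. Consider
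$$
\hat\theta=\sum_{j\in\mathcal S}\psi(z_j,z_{j(1)}).
$$
Here $j(1)=j$ for a respondent. For a nonrespondent, $j(k)$ is the $k$th nearest respondent of the same class in Euclidean distance. A fallback value $\psi(z_j,\emptyset)$ is used when there is no donor. For NNRI, $\psi(z_j,z_i)=w_jx_jR_i$, the recipient's weighted total times the donor's share. Other choices of $\psi$ give domain counts and distribution functions.

**Assumption 3.** (i) The dimension $d$ is fixed, and $\mathbf x$ has a Lebesgue density in each class. (ii) Under $\mu$, $P(\delta=1\mid\mathbf x,\text{class})\ge\epsilon$ for a constant $\epsilon>0$. (iii) After rescaling, $|\psi|\le1$ and $\sigma^2\ge cn$ for a constant $c>0$.

Assumption 3 places no bounds on the density and no smoothness on the ratio function. Nonresponse may be nonignorable. Part (iii) excludes dominant units and very rare items.

Let $e_i=1$ indicate that sampled unit $i$ is deleted before imputation. The recomputed estimator is a multilinear polynomial $\sum_{C\subseteq\mathcal S}c_C\prod_{i\in C}e_i$. A respondent $j$ contributes $(1-e_j)\psi(z_j,z_j)$ to it. A nonrespondent contributes
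$$
(1-e_j)\Big\{\psi_{j,1}+\sum_{k\ge1}(\psi_{j,k+1}-\psi_{j,k})\,e_{j(1)}\cdots e_{j(k)}\Big\},\tag{4}
$$
where $\psi_{j,k}=\psi(z_j,z_{j(k)})$, and the fallback value follows the last donor. Define
$$
\hat V=\sum_{\emptyset\ne C\subseteq\mathcal S}(-1)^{|C|+1}\,c_C^2\prod_{i\in C}(1-\pi_i).\tag{5}
$$
This is the alternating series of iterated jackknives (Houdré, 1997) with finite population corrections. By (4), it has $O(|\mathcal S|^2)$ nonzero terms. It has no tuning parameter, but it can be negative in small samples.

**Theorem 5.** *For every finite population, $E_p\hat V=V_\pi$. Under Assumption 3, condition (1) holds, and for designs with $\pi\ge a>0$,*
$$
E(\hat V-V_\pi)^2/\sigma^4=O(n^{-1}\log^4n).
$$
*Hence the conclusions of Theorems 1 and 3 hold for any fixed number of such estimators.*

Normal limits for nearest neighbor statistics are also available by other methods (Chatterjee, 2008). Here the joint design-based limit follows from the variance calculation alone. Formula (5) concerns the first term of (3). The mean and variance of the second term involve unobserved outcomes and still require a nonresponse model, such as that of Gao et al. (2022).

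## 5 Concluding remarks

For stable estimators under the designs studied here, a variance estimator that is consistent near the nominal design already justifies the normal approximation, jointly across items.

Several questions remain. First, we do not know whether estimability under a single design suffices. Second, Theorem 1 gives no rate. Third, the estimator in Theorem 2(d) may depend on $\mu$, so that statement gives existence and not a general recipe. Finally, the finite-sample performance of (5) has not been examined.

---

# Supporting Information

In Sections S.1–S.5 we take $\hat\theta=F$, so that $\sigma=1$. We omit the order of $\varphi$ when its arguments determine it, and put $\varphi_0=0$.

## S.1 Preliminaries and proof of Lemma 1

We use the following facts (Last and Penrose, 2017, Chapter 18). Square integrable functions $X,Y$ of a Poisson process with intensity $m$ satisfy
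$$
E(XY)=\sum_{k\ge0}\frac1{k!}\int E(D_yX)\,E(D_yY)\,m^k(dy).\tag{S.1}
$$
Also, $X$ is the orthogonal sum of the multiple integrals $I_k\{E(D_\cdot X)\}/k!$. Multiplying the $k$th term of (S.1) by $k$, with $Y=X$, gives $\int E(D_zX)^2m(dz)$. This integral therefore bounds $\operatorname{var}X$, which is the Poincaré inequality.

A record $z$ added to the population enters the sample with probability $\pi(z)$. With $\pi^y=\prod_c\pi(y_c)$, this gives
$$
D_yE_pX=\pi^y\,E_pD_yX\tag{S.2}
$$
for functions $X$ of the sample. Applying (S.1) to $\mathcal F$ yields
$$
E(E_pX\,E_pY)=\sum_{k\ge0}\frac1{k!}\int E(D_yX)\,E(D_yY)\,(\pi\mu)^k(dy).\tag{S.3}
$$

Put $W_k=\|\varphi_k\|^2/k!$, so that $\sum_kW_k=1$. The pair $(\mathcal S,\mathcal S^\varepsilon)$ has the law of two independent selections from one population under $\pi=1-\varepsilon$. By (S.3), the expectation in Assumption 2 equals $2\sum_kW_k\{1-(1-\varepsilon)^k\}$. The assumption is thus equivalent to
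$$
\lim_{K\to\infty}\limsup_n\sum_{k>K}W_k=0.\tag{S.4}
$$
Condition (1) says that $\sum_kkW_k$ is bounded, which implies (S.4).

*Proof of Lemma 1.* We use a maximal correlation argument, as in Dembo, Kagan and Shepp (2001). By (S.3), $\operatorname{var}(E_pY)\le b\operatorname{var}Y$ for functions $Y$ of the sample. This gives $v_\pi\ge1-b$.

Passing to the adjoint operator gives $\operatorname{var}E(X\mid\mathcal S)\le b\operatorname{var}X$ for functions $X$ of the population. Hence
$$
E(\hat V-X)^2\ge E\operatorname{var}(X\mid\mathcal S)\ge(1-b)\operatorname{var}X .
$$
Taking $X=V_\pi$ proves the inequality.

For the last claim, take $X=\min(V_\pi,M)$ and clip $\hat V$ to $[0,M]$. Bounded convergence gives $\operatorname{var}\min(V_\pi,M)\to0$ for each $M$. Since $V_\pi^2\le E_pF^4$ is uniformly integrable, $\operatorname{var}V_\pi\to0$. The estimator $v_\pi$ is then mean square consistent. ∎

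## S.2 Consequences of estimability

Put $\nu=\pi_0\mu$ and $[r]=\{1,\dots,r\}$. For $r\ge1$ and $i\ge0$, define
$$
Q_{r,i}(y)=\frac1{i!}\sum_{K\subseteq[r]}\int\varphi(y_K,w)\,\varphi(y_{[r]\setminus K},w)\,\nu^i(dw).
$$
Norms in this section refer to $\nu$. We have $\|\varphi_k\|^2\le k!\,b^k$, so the Cauchy–Schwarz inequality gives
$$
\|Q_{r,i}\|\le\frac{b^i}{i!}\sum_{q=0}^r\binom rq\sqrt{(q+i)!\,(r-q+i)!}\le\sqrt{r!}\;2^r\binom{r+i}{r}b^i.\tag{S.5}
$$

**Lemma S.1.** *Under Assumption 1, suppose that the variance is estimable near $\pi_0$. Then $\beta_l(\varphi_k)\to0$ for $1\le l\le k$, and $\|Q_{r,i}\|\to0$ for all $r,i\ge1$.*

*Proof.* Shrink $\eta$ so that $\eta<1$ and $(1+\eta)b<1$. By Lemma 1, $\operatorname{var}V_\pi\to0$ under each perturbed design.

Write $V_\pi=E_p(F^2)-(E_pF)^2$. For $y=(y_1,\dots,y_r)$, the product rule for differences is
$$
D_y(X^2)=\sum_{K\cup L=[r]}D_{y_K}X\,D_{y_L}X .
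$$
Combining this with (S.2) and (S.3), we obtain
$$
\frac{E(D_yV_\pi)}{\pi^y}=ED_y(F^2)-\sum_{K\cup L=[r]}\pi^{y_{K\cap L}}\sum_{i\ge0}\frac1{i!}\int\varphi(y_K,w)\varphi(y_L,w)\,(\pi\mu)^i(dw).\tag{S.6}
$$
All terms are finite for almost every $y$, because $EF^4<\infty$ and $\mu$ is finite. By (S.1), the squared norm of (S.6) in $L^2\{(\pi\mu)^r\}$ is at most $r!\operatorname{var}V_\pi$.

Restrict $y_1,\dots,y_r$ to panel $0$, and put $s=t_0$ and $t=(t_0+t_1)/2$. The variables $w$ range over both panels, and $\varphi$ ignores the labels. Thus (S.6) takes the form
$$
ED_y(F^2)-\sum_{l=0}^rs^lH_{r,l}(t),\tag{S.7}
$$
where $H_{r,l}$ collects the terms with $|K\cap L|=l$. In particular,
$$
H_{r,0}(t)=\sum_{i\ge0}t^iQ_{r,i},\qquad H_{r,r}(t)=\pi_0^y\sum_{i\ge0}\frac{t^i}{i!}\int\varphi_{r+i}(y,w)^2\,\nu^i(dw).
$$

Expression (S.7) tends to zero in $L^2(\nu^r)$ for every $(s,t)$ in a square around $(1,1)$. For fixed $t$ it is a polynomial in $s$. Interpolation at $r+1$ values shows that each of its coefficients tends to zero.

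The leading coefficient gives $\|H_{r,r}(1)\|\to0$. Its summands are nonnegative and $\pi_0\ge a$. Hence $\beta_r(\varphi_{r+i})\to0$ for every $i\ge0$.

The constant coefficient gives $\|H_{r,0}(t)-H_{r,0}(1)\|\to0$ for $t$ near $1$. Fix $i\ge1$ and choose $e_n$ of norm at most one with $\langle Q_{r,i},e_n\rangle=\|Q_{r,i}\|$. By (S.5), the functions
$$
t\mapsto\langle H_{r,0}(t)-H_{r,0}(1),e_n\rangle
$$
are analytic and locally uniformly bounded on the complex disc $|t|<1/b$. They tend to zero on an interval. By Vitali's theorem, their Taylor coefficients at the origin tend to zero. The $i$th coefficient is $\|Q_{r,i}\|$. ∎

## S.3 Ruling out cancellation

Each $Q_{r,i}$ is a sum of terms from different orders. The following lemma shows that their simultaneous vanishing forces every factorizable part to vanish.

**Lemma S.2.** *Under Assumption 1, if $\|Q_{r,i}\|\to0$ for all $r,i\ge1$, then $\alpha_j(\varphi_k)\to0$ for all $1\le j<k$.*

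*Proof.* We transfer the kernels to an auxiliary Gaussian space. We use Stroock's formula, the product formula, Gaussian integration by parts, and the inequality $\|X\|_4\le3^{k/2}\|X\|_2$ for Hilbert-valued elements of the $k$th chaos (Nourdin and Peccati, 2012, Chapters 1–2).

Let $\tau=1/32$, and let $I_k$ now denote Gaussian multiple integrals with control measure $\tau\nu$. All inner products in this proof refer to $\tau\nu$. Put
$$
G=\sum_{k\ge1}I_k(\varphi_k)/k! .
$$
The $k$th term has $L^2$ norm at most $\tau^{k/2}$. Let $\nabla$ be the Malliavin derivative, and let $\mathsf N$ be the operator that multiplies the $k$th chaos by $k$. Since $3\tau<1$, both $\mathsf NG$ and each $\|\nabla^mG\|$ are bounded in $L^4$, uniformly in $n$.

*Step 1: two squared norms are nearly constant.* Put $A=\nabla^2G$, $\Gamma_1=\|\nabla G\|^2$ and $\Gamma_2=\operatorname{tr}A^2$. The Leibniz rule and the Gaussian analogue of (S.1) give
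$$
E\nabla^r\Gamma_j=\sum_{i\ge j}\frac{i!}{(i-j)!}\,\tau^iQ_{r,i},\qquad j=1,2,\quad r\ge1.
$$
By (S.5), the norm of $Q_{r,i}$ in $L^2(\nu^r)$ is at most $\sqrt{r!}\,4^r2^i$. Hence $\|E\nabla^r\Gamma_j\|^2/r!$ tends to zero for each $r$, and is bounded by $C(16\tau)^r=C2^{-r}$.

By Stroock's formula, this quantity is the variance of the $r$th chaos component of $\Gamma_j$. Dominated convergence now gives
$$
E\|\nabla^2\Gamma_1\|^2\to0,\qquad E\|\nabla\Gamma_2\|^2\to0.\tag{S.8}
$$

*Step 2: the Hessian has small operator norm.* Suppose first that $G$ is a polynomial in finitely many standard normal variables. Write $\partial X=\langle\nabla G,\nabla X\rangle$ and $B=\nabla^2\Gamma_1/2$. Differentiating $\Gamma_1$ twice gives the Riccati equation $\partial A=B-A^2$. Therefore
$$
\tfrac12\partial\Gamma_2=\operatorname{tr}(AB)-\operatorname{tr}A^3,\qquad
\tfrac13\partial\operatorname{tr}A^3=\operatorname{tr}(A^2B)-\operatorname{tr}A^4 .
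$$
Integration by parts gives $E\partial X=E(X\,\mathsf NG)$. Apply this with $X=\operatorname{tr}A^3$, and substitute the first identity into the second:
$$
E\operatorname{tr}A^4=E\operatorname{tr}(A^2B)-\tfrac13E\Big[\mathsf NG\,\Big\{\operatorname{tr}(AB)-\tfrac12\langle\nabla G,\nabla\Gamma_2\rangle\Big\}\Big].\tag{S.9}
$$
Both sides are continuous under $L^4$ convergence of $\mathsf NG$ and the first three derivatives. Thus (S.9) holds for our $G$ by polynomial approximation.

Each term on the right of (S.9) contains $B$ or $\nabla\Gamma_2$, multiplied by two factors that are bounded in $L^4$. By (S.8) and Hölder's inequality,
$$
E\|A\|_{\rm op}^4\le E\operatorname{tr}A^4\to0.\tag{S.10}
$$

*Step 3: return to the kernels.* We use induction on $k\ge2$. Let $k=j+m$ with $j,m\ge1$. Let $h,h'$ be kernels of orders $j,m$ and of norm at most one. Since $\varphi_k$ is symmetric, we may take them symmetric.

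By (S.10) and hypercontractivity, $E\langle A\nabla I_j(h),\nabla I_m(h')\rangle\to0$ uniformly in $h,h'$. By the product formula, this expectation equals
$$
jm\sum_{i=0}^{\min(j,m)-1}i!\binom{j-1}{i}\binom{m-1}{i}\big\langle\varphi_{k-2i},\,h\otimes_ih'\big\rangle,
$$
where $h\otimes_ih'=\int h(\cdot,w)\otimes h'(\cdot,w)\,(\tau\nu)^i(dw)$.

For $i\ge1$, both $j-i$ and $m-i$ are positive. The inner product is then at most
$$
\alpha_{j-i}(\varphi_{k-2i})\int\|h(\cdot,w)\|\,\|h'(\cdot,w)\|\,(\tau\nu)^i(dw)\le\alpha_{j-i}(\varphi_{k-2i}),
$$
which tends to zero by the induction hypothesis. The remaining term $\langle\varphi_k,h\otimes h'\rangle$ must therefore tend to zero uniformly. For $k=2$ it is the only term.

Finally, $\tau a\mu\le\tau\nu\le\mu$, so the versions of $\alpha_j(\varphi_k)$ for the two measures differ by bounded factors. ∎

## S.4 Proofs of Theorems 1–3

The next lemma is a version of a known criterion (Peccati and Zheng, 2010). We prove it in the form needed.

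**Lemma S.3.** *Take finitely many sequences of symmetric kernels of fixed positive orders, bounded in $L^2(m)$ for finite measures $m=m_n$. Suppose that each satisfies (2) with $m$ in place of $\mu$. If the covariance matrix of their Poisson multiple integrals converges, then these integrals converge jointly to a centered normal law.*

*Proof.* Set each kernel $f$ to zero at points $y$ for which $\|f(y_L,\cdot)\|>\varepsilon_n$ for some nonempty set $L$ of coordinates. The squared $L^2$ change is at most $\varepsilon_n^{-2}\sum_L\beta_{|L|}(f)$. It vanishes if $\varepsilon_n\to0$ slowly enough. We may therefore assume that all these sectional norms are at most $\varepsilon_n$. The conditions on $\alpha_j$ are preserved.

For bounded kernels and finite intensity, the diagram formula applies (Peccati and Taqqu, 2011, Chapter 7). It writes a joint cumulant of order $q$ as a finite sum of integrals of products of $q$ kernels. In each product, every variable occurs in at least two factors, and at most once in each factor. The factors are connected through their shared variables.

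Define $\|f\|_*=\max_L\sup_{y_L}\|f(y_L,\cdot)\|$, with $L=\emptyset$ allowed. To *merge* two factors, multiply them and integrate out the variables that occur in no other factor. The result has the form
$$
f''(u,u',s)=\int f(u,s,w)f'(u',s,w)\,dw,
$$
and satisfies
$$
f''(u,u',s)^2\le\|f(u,s,\cdot)\|^2\,\|f'(u',s,\cdot)\|^2.
$$
Fix any subset of the remaining variables and integrate over the others, taking the supremum over $s$ in the factor involving $f'$. This gives $\|f''\|_*\le\|f\|_*\|f'\|_*$.

Now let $q\ge3$, and first merge two kernels that share a variable. By connectedness, at least one variable survives. If $s$ is nonempty, or if some variable is fixed, the preceding bound is $O(\varepsilon_n)$. Otherwise we may suppose that $u$ is nonempty, and then $\|f''\|\le\alpha_j(f)\|f'\|\to0$, where $j$ is the length of $w$.

Thus the first merge has $\|f''\|_*\to0$. Each later merge multiplies this norm by a bounded factor. All cumulants of order at least three tend to zero, which proves the lemma. ∎

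*Proof of Theorem 3.* By Lemmas S.1 and S.2, the kernels of each estimator satisfy (2). From here on we use only (2) and (S.4).

Give each population unit two independent selection indicators $J',J''$, producing samples $\mathcal S',\mathcal S''$. Let $m$ be the intensity of this marked process. The variables $\mathbf F(\mathcal S')$, $\mathbf F(\mathcal S'')$ and $E_p\mathbf F$ have kernels $\varphi_k\chi^{\otimes k}$, where $\chi$ is $J'$, $J''$ and $\pi$, respectively.

In each case $0\le\chi\le1$, and the image of $\chi^2m$ on the record space is at most $\mu$. Multiplication by $\chi$ is thus a contraction from $L^2(\mu)$ to $L^2(m)$. It increases neither the norms nor the quantities $\alpha_j$ and $\beta_l$.

By (S.4), truncating the expansions at order $K$ causes an $L^2$ error whose limit superior vanishes as $K\to\infty$. Lemma S.3, applied along subsequences, shows that
$$
X'=\mathbf F(\mathcal S')-E_p\mathbf F,\qquad X''=\mathbf F(\mathcal S'')-E_p\mathbf F,\qquad E_p\mathbf F
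$$
are asymptotically jointly normal, with their limiting covariances. These three vectors are uncorrelated, which proves (ii).

Put $Z=E_p\exp(iu^\top X')$. Then $EZ\to\exp(-u^\top\Sigma u/2)$. Since $X'$ and $X''$ are conditionally i.i.d.,
$$
E|Z|^2=E\exp\{iu^\top(X'-X'')\}\to\exp(-u^\top\Sigma u).
$$
So $Z$ converges in $L^2$ to a constant, which proves (i).

Convergence in law together with convergence of second moments makes $\|X'\|^2$ uniformly integrable. Applying (i) to bounded continuous truncations of the entries of $X'X'^\top$ gives (iii). ∎

*Proof of Theorem 1.* Apply Theorem 3 with $T=1$ along subsequences, noting that $\Sigma+\Lambda=1$. When $\Sigma>0$, the limiting distribution function is continuous, so convergence is uniform in $x$. ∎

*Proof of Theorem 2.* Lemmas S.1 and S.2 give (a) ⇒ (b). The proof of Theorem 3 gives (b) ⇒ (c).

Under (c), truncation and uniform integrability give $V_\pi-v_\pi\to0$ in probability. As $V_\pi^2\le E_pF^4$ is uniformly integrable, the convergence holds in $L^2$. This proves (d), with $\hat V=v_\pi$. Finally, (d) contains (a). ∎

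## S.5 Proof of Theorem 4

We use Poissonization in the manner of Dynkin and Mandelbaum (1983). Write the Hoeffding decomposition as $F=\sum_{\emptyset\ne C\subseteq\mathcal S}f(z_C)$, with completely degenerate kernels.

Under stratified SRS-WOR, taking the design expectation multiplies the variance of a component with $k_h$ units from stratum $h$ by
$$
\prod_h\binom{n_h}{k_h}\Big/\binom{N_h}{k_h}\le\max_h\frac{n_h}{N_h}.
$$
The proof of Lemma 1 therefore applies, with panels treated as strata. It shows that the design variance is asymptotically nonrandom under every perturbed design near the nominal one.

For an index set $U$, put $F_K(U)=\sum_{C\subseteq U,\,1\le|C|\le K}f(z_C)$. Stability gives
$$
\epsilon_K:=\limsup_n\|F-F_K(\mathcal S)\|_2\to0\qquad(K\to\infty).
$$
Let $\tilde{\mathcal S}$ be another index set, with both index sets independent of the records. Let $\Delta$ be the largest stratum ratio $|\mathcal S_h\triangle\tilde{\mathcal S}_h|/n_h$. By orthogonality, and by counting the subsets contained in only one of the two sets,
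$$
E\{F_K(\mathcal S)-F_K(\tilde{\mathcal S})\}^2\le C_K\,E\{\Delta(1+\Delta)^K\}.\tag{S.11}
$$

First let $\mathcal S$ and $\tilde{\mathcal S}$ be initial segments of the same i.i.d. sequences, of lengths $n_h$ and $\mathrm{Poisson}(n_h)$. Define $\tilde F=E(F\mid\tilde{\mathcal S})$, conditioning on the unordered records. By (S.11),
$$
\limsup_n\|\tilde F-F_K(\tilde{\mathcal S})\|_2\le\epsilon_K.
$$
Degeneracy places $F_K(\tilde{\mathcal S})$ in the first $K$ Poisson chaoses for $\mu=\sum_hn_hP_h$. Hence $\tilde F$ satisfies (S.4), and its variance tends to one. Its fourth power is uniformly integrable by Jensen's inequality. Moreover, $E\{F(\mathcal S)-\tilde F(\tilde{\mathcal S})\}^2\to0$ under any coupling in which all moments of $\Delta$ vanish.

We now couple the designs. In each stratum or panel, take initial segments of one i.i.d. sequence as the fixed-size and Poisson populations. Attach independent uniform numbers to the units. The fixed-size sample takes the units with the smallest numbers. The Poisson sample takes those with numbers below the sampling fraction. The symmetric difference is $O(n_h^{1/2})$ in every $L^q$, so all moments of $\Delta$ vanish.

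Condition on the records and the population sizes. The conditional mean square difference between the two estimators tends to zero in $L^1$. Their design means, design variances and conditional laws are therefore asymptotically the same.

It follows that $\tilde F$ has an asymptotically nonrandom design variance near $\pi_0=n_h/N_h$. By Lemma 1, it satisfies the hypotheses of Theorem 1. The same coupling transfers the conclusions of Theorems 1 and 3 back to SRS-WOR. ∎

## S.6 Proof of Theorem 5

*Unbiasedness.* For functions $X,Y$ of the sample, with deletion coefficients $c_C(X)$ and $c_C(Y)$, put
$$
\mathcal B(X,Y)=\sum_{C\subseteq\mathcal S}c_C(X)\,c_C(Y)\prod_{i\in C}(\pi_i-1).
$$
For a population of one unit, with $X$ and $Y$ viewed as functions of its selection indicator,
$$
E_p\mathcal B=E_p(XY)-\pi(1-\pi)\{X(1)-X(0)\}\{Y(1)-Y(0)\}=E_pX\,E_pY.
$$
If $X$ and $Y$ are products of one-unit functions, then $\mathcal B$ factors over units. By independence and bilinearity, $E_p\mathcal B=E_pX\,E_pY$ for all $X,Y$. Since $\hat V=\hat\theta^2-\mathcal B(\hat\theta,\hat\theta)$, we obtain $E_p\hat V=V_\pi$.

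*Donor counts.* For a record $z$, let $L_k(z)$ count the nonrespondents $j$ of its class for which fewer than $k$ respondents of that class are closer to $j$ than $z$ is.

Following Stone (1977), cover $\mathbb R^d$ by a fixed number of cones with apex at $z$ and angular diameter below $60^\circ$. A respondent in the same cone as $j$, and nearer to the apex, is closer to $j$ than $z$ is. So a counted unit precedes the $k$th respondent of its cone.

Given the matching vectors and classes, responses are independent with probabilities at least $\epsilon$. The count in each cone is therefore dominated by a sum of $k$ geometric variables, and
$$
\|L_k(z)\|_q\le Ckq,\qquad q\ge1,\tag{S.12}
$$
uniformly in $z$. Since $|D_z\hat\theta|\le1+2L_1(z)$ and $\sigma^2\ge cn$, condition (1) follows.

*Consistency.* Put $M_k=2+\max\{L_{k+1}(z'):z'\in\mathcal S\cup\{z\}\}$. Bound the $q$th power of the maximum by a sum, and use the Mecke formula and (S.12) with $q=\max(4,\log n)$. This gives $\|M_k\|_4\le Ck\log n$.

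By (4), each unit contributes to at most two monomials of degree $k$, with coefficients bounded by $2$. These contributions depend only on the unit and its $k+1$ nearest respondents.

A monomial containing a respondent receives contributions from at most $M_k$ units. Any other monomial receives a contribution from only one unit. Thus $|c_C|\le2M_k$ for $|C|=k$, both before and after $z$ is added.

Adding $z$ changes the degree $k$ contributions of at most $M_k$ units. The coefficients of that degree therefore change by at most $8M_k$ in total. Consequently,
$$
|D_z\hat V|\le32\sum_{k\ge1}(1-a)^kM_k^2,\qquad \|D_z\hat V\|_2\le C\log^2n .
$$
Because $V_\pi=E(\hat V\mid\mathcal F)$, the Poincaré inequality gives
$$
E(\hat V-V_\pi)^2\le\operatorname{var}\hat V\le Cn\log^4n .
$$
Dividing by $\sigma^4\ge c^2n^2$ proves the rate. In particular, the variance is estimable near any design satisfying Assumption 1, so Theorems 1 and 3 apply. ∎
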